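\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.15in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\B}{\mathcal{B}}

\title[Exact relaxations of SOS-convex fractional programs]{A short proof of
exact SDP relaxation for SOS-convex semi-algebraic fractional programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Yang, Jiao and Lee showed that a fractional program with SOS-convex
semi-algebraic data can be solved through a single semidefinite program (SDP).
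We give a short proof of their theorem, quoting only the separation theorem and
SDP duality. The main observation is that their constraint qualification yields
a closed cone of polynomials, so that the dual certificate comes directly from
separation. The proof also shows that two hypotheses in their solution
extraction result are unnecessary.
\end{abstract}
\maketitle

\section{Introduction}\label{sec:1}

Consider the problem of minimizing a ratio,
\begin{equation}\label{FP}
\inf_{x\in\R^n}\left\{\frac{f_{m+1}(x)}{-f_{m+2}(x)} :
f_i(x)\le0,\ i=1,\dots,m\right\},\tag{FP}
\end{equation}
where each $f_i$ is an SOS-convex semi-algebraic function in the sense of Chieu
et al.~\cite{Chieu}; see Definition~\ref{def:sa}. The classical method of
Dinkelbach~\cite{Dinkelbach} treats such a problem through a family of
non-fractional problems depending on a parameter. Yang, Jiao and
Lee~\cite[Theorems 3.1 and 3.2]{YJL} showed that no parameter is needed. Under a
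closed cone condition and a strict feasibility condition on the index sets,
\eqref{FP} has the same value as a sum of squares problem \eqref{D}, whose value
is attained, and as a moment problem \eqref{Q}. Moreover, each optimal solution
of \eqref{Q} with nonzero zeroth moment gives an optimal solution of \eqref{FP}.

The proof in \cite{YJL} follows the scheme that \cite{Chieu} uses for
non-fractional problems under the Slater condition, and it builds the dual
certificate in four steps. First, Lagrange multipliers are obtained from formulas
for the conjugate of a sum and of a supremum. Second, the nonsmooth Lagrangian is
replaced by one polynomial, which calls for a minimax theorem (see
Remark~\ref{rem:minimax}). Third, this polynomial attains its infimum, by a
theorem of Belousov and Klatte~\cite{BK}. Fourth, it is a sum of squares, by a
lemma of Helton and Nie~\cite{HN}. Solutions are then extracted with a further
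tool, the Jensen inequality of Lasserre~\cite{Lasserre}. The later paper
\cite{YJL2} treats polynomial data, also by way of Lagrange multipliers.
Recently, Guo, Guo and Li~\cite[Lemma 3.1]{GGL} used separation and Jensen's
inequality to show that a nonnegative SOS-convex (more generally, Jensen-type)
polynomial is a sum of squares. That lemma can replace the third and fourth
steps, but it leaves the first two in place.

In this paper, we replace all four steps by one lemma, whose proof extends the
separation argument of \cite{GGL}. Our contributions are as follows.
\begin{itemize}
\item[(i)] We prove both theorems of \cite{YJL} in full, without conjugate
calculus, a minimax theorem, or an attainment theorem for convex polynomials.
The new point is to regard the cone $\C$ in the constraint qualification as a
cone of \emph{affine polynomials}. It meets the cone $\Sigma$ of sums of squares
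only at $0$. Hence $\Sigma-\C$ is closed, and it can be strictly separated from
any compact convex set that misses it.
\item[(ii)] We compare \eqref{FP} with \eqref{Q} directly, so that no duality
computation between the two SDPs is needed. This shows that the exactness of
\eqref{Q} and the extraction of solutions do not require the closed cone
condition, and that the zeroth moment is always positive.
\end{itemize}

Section~\ref{sec:2} states the two textbook facts that we quote and proves
Jensen's inequality. Section~\ref{sec:3} contains the main results and two
examples, and Section~\ref{sec:4} concludes.

\section{Notation and preliminaries}\label{sec:2}

For symmetric matrices, $\langle X,Y\rangle:=\operatorname{tr}(XY)$, and
$X\succeq0$ ($X\succ0$) means that $X$ is positive semidefinite (definite). Sums
and scalar multiples of sets are taken elementwise. All cones contain $0$.

\subsection{Convex analysis}
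The conjugate of $g\colon\R^n\to\R$ is $g^*(u):=\sup_x\{u^Tx-g(x)\}$. Thus
$(u,r)\in\operatorname{epi}g^*$ means that $u^Tx-r\le g(x)$ for all $x$. The next
two propositions are the only results from the literature that we use without
proof.

\begin{proposition}[{see \cite[Corollary 11.4.2]{Rock}}]\label{prop:sep}
In a finite-dimensional real vector space, let $D$ be a closed convex cone and
$P$ a nonempty compact convex set disjoint from $D$. Then some linear functional
$L$ satisfies $L\ge0$ on $D$ and $L<0$ on $P$.
\end{proposition}

\begin{proposition}[{see \cite[Theorem 3.1]{VB}}]\label{prop:sdp}
Let $A(u):=A_0+\sum_{k=1}^Nu_kA_k$ with symmetric matrices $A_k$, and let
$b\in\R^N$. If $A(u)\succ0$ for some $u$, then
\[
\sup\{b^Tu : A(u)\succeq0\}
=\min\{\langle A_0,Z\rangle : Z\succeq0,\ b_k+\langle A_k,Z\rangle=0,\
k=1,\dots,N\}
\]
whenever the left-hand side is finite, and the minimum is then attained.
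\end{proposition}

\subsection{Real polynomials}
Let $\R[x]_k$ be the space of polynomials of degree at most $k$ in
$x=(x_1,\dots,x_n)$, and let $v_k(x):=(x^\alpha)_{|\alpha|\le k}$. We write
$p_\alpha$ for the coefficient of $x^\alpha$ in $p$. Fix $d\ge1$, and let $\Sigma$
be the cone of sums of squares in $\R[x]_{2d}$. The leading forms of squares
cannot cancel, so only squares of elements of $\R[x]_d$ occur in such sums. By the
spectral theorem,
\[
\Sigma=\{v_d^TXv_d : X\succeq0\}.
\]
Define symmetric matrices $\B_\alpha$ by
$v_dv_d^T=\sum_{|\alpha|\le2d}x^\alpha\B_\alpha$. For
$y=(y_\alpha)_{|\alpha|\le2d}$, put $L_y(p):=\sum_\alpha p_\alpha y_\alpha$ and
$M_d(y):=\sum_\alpha y_\alpha\B_\alpha$. Since
$L_y(v_d^TXv_d)=\langle M_d(y),X\rangle$, we have $M_d(y)\succeq0$ if and only if
$L_y\ge0$ on $\Sigma$.

\begin{definition}[\cite{HN}]
A polynomial $p$ is \emph{SOS-convex} if $\nabla^2p=FF^T$ for some matrix $F$ with
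polynomial entries.
\end{definition}

SOS-convex polynomials are convex. They form a convex cone containing $\R[x]_1$.
The following lemma is Lasserre's Jensen inequality
\cite[Theorem 2.6]{Lasserre}, written so as to allow $L(1)=0$. Its proof is a
variant of the Taylor expansion argument of \cite{HN,Lasserre}.

\begin{lemma}\label{lem:jensen}
Let $L$ be a linear functional on $\R[x]_{2d}$ with $L\ge0$ on $\Sigma$. Then
$L(1)\ge0$, and there is $a\in\R^n$ such that $L(x_k)=L(1)a_k$ for $k=1,\dots,n$
and
\[
L(1)\,p(a)\le L(p)\quad\text{for every SOS-convex }p\in\R[x]_{2d}.
\]
\end{lemma}

\begin{proof}
We have $L(1)\ge0$ since $1\in\Sigma$. If $L(1)>0$, take $a_k:=L(x_k)/L(1)$. If
$L(1)=0$, then $0\le L((x_k+t)^2)=L(x_k^2)+2tL(x_k)$ for all $t\in\R$, so
$L(x_k)=0$, and we take $a:=0$.

Let $\nabla^2p=FF^T$, and consider the polynomial
$\varphi(t):=L\big(p(a+t(x-a))\big)$, where $L$ acts on the variable $x$. Then
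\[
\varphi'(0)=L\big(\nabla p(a)^T(x-a)\big)=0,\qquad
\varphi''(t)=L\big(\|F(a+t(x-a))^T(x-a)\|^2\big)\ge0 .
\]
Hence $L(1)p(a)=\varphi(0)\le\varphi(1)=L(p)$.
\end{proof}

\begin{definition}[\cite{Chieu}]\label{def:sa}
A function $f\colon\R^n\to\R$ is \emph{SOS-convex semi-algebraic} if
\[
f(x)=\max_{w\in\Omega}\Big\{h_0(x)+\sum_{j=1}^sw_jh_j(x)\Big\},
\]
where the $h_j$ are polynomials, $h_0+\sum_jw_jh_j$ is SOS-convex for each
$w\in\Omega$, and $\Omega$ is a nonempty compact set of the form
\[
\Omega=\Big\{w\in\R^s : A_0+\sum_{j=1}^sw_jA_j+\sum_{k=1}^rz_kB_k\succeq0
\text{ for some }z\in\R^r\Big\}
\]
with symmetric matrices $A_j$ and $B_k$.
\end{definition}

\section{Main Results}\label{sec:3}

Our setting is that of \cite{YJL}. For $i\in I:=\{1,\dots,m+2\}$, the function
$f_i$ is SOS-convex semi-algebraic, with data $h^i_j\in\R[x]_{2d}$, $A^i_j$,
$B^i_k$ and $\Omega_i$.\footnote{Taking $d\ge1$ loses nothing: for constant data,
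the relaxations with $d=0$ and $d=1$ reach the same objective values.} In sums and
constraints involving these data, $j$ runs over $1,\dots,s_i$ and $k$ over
$1,\dots,r_i$. The feasible set
\[
K:=\{x\in\R^n : f_i(x)\le0,\ i=1,\dots,m\}
\]
is nonempty, and $f_{m+1}\ge0$ and $f_{m+2}<0$ on $K$. In particular,
$0\le\inf\eqref{FP}<\infty$. Put
\[
P_i:=\Big\{h^i_0+\sum_jw_jh^i_j : w\in\Omega_i\Big\},\qquad
G:=\Big\{\sum_{i=1}^m\lambda_ip_i : \lambda_i\ge0,\ p_i\in P_i\Big\}.
\]
Each $P_i$ is a nonempty compact convex set of SOS-convex polynomials, and
$f_i(x)=\max_{p\in P_i}p(x)$. The set $G$ is a sum of cones generated by convex
sets, so it is a convex cone. Its elements are SOS-convex and are nonpositive
on $K$.

The constraint qualification of \cite{YJL} concerns the set
$\C:=\bigcup_{g\in G}\operatorname{epi}g^*$ (see also \cite{JL}). We identify
$(u,r)\in\R^{n+1}$ with the affine polynomial $u^Tx-r$, so that
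\begin{equation}\label{eq:C}
\C=\{\ell\in\R[x]_1 : \ell\le g\text{ on }\R^n\text{ for some }g\in G\}.
\end{equation}
This is a convex cone because $G$ is one. Moreover,
\begin{equation}\label{eq:K}
K=\{x\in\R^n : \ell(x)\le0\text{ for all }\ell\in\C\}.
\end{equation}
Indeed, every $\ell\in\C$ is nonpositive on $K$. If $a\notin K$, then $g(a)>0$ for
some $g\in G$, and the tangent $g(a)+\nabla g(a)^T(x-a)$ belongs to $\C$ and is
positive at $a$.

The following Farkas-type lemma is the core of the paper.

\begin{lemma}\label{lem:farkas}
Let $C\subseteq\R[x]_1$ be a closed convex cone such that
\[
K_C:=\{x\in\R^n : \ell(x)\le0\text{ for all }\ell\in C\}\ne\emptyset.
\]
Let $P\subseteq\R[x]_{2d}$ be a nonempty compact convex set of SOS-convex
polynomials with $\max_{p\in P}p(x)\ge0$ for all $x\in K_C$. Then $p+\ell\in\Sigma$
for some $p\in P$ and $\ell\in C$.
\end{lemma}

\begin{proof}
We first show that the convex cone $\Sigma-C$ is closed. Let
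$v_d^TX_\nu v_d-\ell_\nu$ be a convergent sequence, with $X_\nu\succeq0$ and
$\ell_\nu\in C$. As $C$ is closed, it suffices to show that $(X_\nu,\ell_\nu)$ is
bounded. If it is not, then dividing by its norm and passing to a subsequence
gives a limit $(X,\ell)\ne0$ with $X\succeq0$, $\ell\in C$ and $v_d^TXv_d=\ell$.
The affine function $\ell$ is nonnegative on $\R^n$, hence constant. It is
nonpositive on $K_C\neq\emptyset$, hence zero. Thus $X^{1/2}v_d(x)=0$ for all $x$,
so $X=0$ as well, a contradiction.

Now suppose that $P$ does not meet $\Sigma-C$. Proposition~\ref{prop:sep} gives a
linear functional $L$ with $L\ge0$ on $\Sigma$, $L\le0$ on $C$ and $L<0$ on $P$.
The point $a$ of Lemma~\ref{lem:jensen} satisfies
\[
L(1)p(a)\le L(p)<0\quad(p\in P),\qquad
L(1)\ell(a)=L(\ell)\le0\quad(\ell\in C).
\]
The first relation forces $L(1)>0$ and $\max_{p\in P}p(a)<0$. The second then gives
$a\in K_C$, contrary to the hypothesis.
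\end{proof}

\begin{remark}
The first paragraph is the standard argument for the closedness of a linear image
of a cone (cf.\ \cite[Theorem 9.1]{Rock}). When $P$ is a single polynomial and
$C=\{0\}$, the second paragraph is essentially the proof of
\cite[Lemma 3.1]{GGL}.
\end{remark}

\subsection{Duality for the fractional program}
The dual problem of \cite{YJL} is the following SDP in the variables
$\lambda^i_0$, $\lambda^i_j$, $z^i_k$ and $X$:
\begin{equation}\label{D}
\begin{aligned}
\sup\quad&\lambda_0^{m+2}\\
\text{s.t.}\quad
&\sum_{i\in I}\Big(\lambda^i_0(h^i_0)_\alpha+\sum_j\lambda^i_j(h^i_j)_\alpha\Big)
=\langle\B_\alpha,X\rangle,\quad|\alpha|\le2d,\\
&\lambda^i_0A^i_0+\sum_j\lambda^i_jA^i_j+\sum_kz^i_kB^i_k\succeq0,\quad
\lambda^i_0\ge0,\quad i\in I,\\
&\lambda_0^{m+1}=1,\quad X\succeq0.
\end{aligned}\tag{$\widehat{\mathrm Q}$}
\end{equation}
(The constraint $X\succeq0$ is not displayed in \cite{YJL}, but it is used
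throughout the proofs there.)

\begin{assumption}\label{as:1}
The cone $\C$ is closed.
\end{assumption}

\begin{theorem}[{strong duality; \cite[Theorem 3.1]{YJL}}]\label{thm:1}
Under Assumption~\ref{as:1},
\[
\inf\eqref{FP}=\max\eqref{D}.
\]
\end{theorem}

\begin{proof}
Fix $\lambda^i_0\ge0$. A vector $\lambda^i=(\lambda^i_1,\dots,\lambda^i_{s_i})$
satisfies the $i$th matrix inequality for some $z^i$ if and only if
$\lambda^i\in\lambda^i_0\Omega_i$. For $\lambda^i_0>0$, this follows by scaling.
For $\lambda^i_0=0$, the zero vector is a solution, and any solution satisfies
$\Omega_i+t\lambda^i\subseteq\Omega_i$ for all $t\ge0$, so it is zero by
boundedness (as in \cite[Lemma 4.1]{Chieu}). Therefore $\gamma$ is the objective
value of a feasible point of \eqref{D} if and only if
\begin{equation}\label{eq:cert}
\gamma\ge0\quad\text{and}\quad p+g\in\Sigma\ \text{ for some }
p\in P_{m+1}+\gamma P_{m+2}\text{ and }g\in G.
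\end{equation}

Let $\gamma:=\inf\eqref{FP}\ge0$ and $P:=P_{m+1}+\gamma P_{m+2}$. For $x\in K$,
\[
\max_{p\in P}p(x)=f_{m+1}(x)+\gamma f_{m+2}(x)\ge0 .
\]
By \eqref{eq:K} and Lemma~\ref{lem:farkas}, $p+\ell\in\Sigma$ for some $p\in P$ and
$\ell\in\C$. By \eqref{eq:C}, there is $g\in G$ with $g-\ell\ge0$ on $\R^n$. The
same lemma, applied to the set $\{g-\ell\}$ and the cone $\{0\}$, gives
$g-\ell\in\Sigma$. Hence
\[
p+g=(p+\ell)+(g-\ell)\in\Sigma,
\]
and \eqref{eq:cert} holds for $\gamma=\inf\eqref{FP}$.

Conversely, let $\gamma$ be any number satisfying \eqref{eq:cert}. Then
$0\le p(x)+g(x)\le f_{m+1}(x)+\gamma f_{m+2}(x)$ for all $x\in K$, so
$\gamma\le\inf\eqref{FP}$.
\end{proof}

\begin{remark}\label{rem:minimax}
In the proof of \cite[Theorem 3.1]{YJL}, maximizers in $\Omega_{m+1}$ and
$\Omega_{m+2}$ are chosen at a given $x$ and are then treated as independent
of $x$. That step can be repaired with the minimax theorem, as in the proof of
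\cite[Theorem 4.1]{Chieu}. The issue does not arise here, since
Lemma~\ref{lem:farkas} selects one $p\in P$ for all $x$.
\end{remark}

\subsection{Extracting optimal solutions}
For $y=(y_\alpha)_{|\alpha|\le2d}$ and $i\in I$, put
\begin{align*}
c_i(y,Z)&:=L_y(h^i_0)+\langle A^i_0,Z\rangle,\\
\mathcal Z_i(y)&:=\{Z\succeq0 : L_y(h^i_j)+\langle A^i_j,Z\rangle=0
\text{ for all }j,\ \ \langle B^i_k,Z\rangle=0\text{ for all }k\}.
\end{align*}
In this notation, the moment problem of \cite{YJL} is the SDP
\begin{equation}\label{Q}
\begin{aligned}
\inf_{y,\,Z_i}\quad&c_{m+1}(y,Z_{m+1})\\
\text{s.t.}\quad&c_{m+2}(y,Z_{m+2})\le-1,\qquad
c_i(y,Z_i)\le0,\quad i=1,\dots,m,\\
&M_d(y)\succeq0,\qquad Z_i\in\mathcal Z_i(y),\quad i\in I.
\end{aligned}\tag{Q}
\end{equation}

\begin{assumption}\label{as:2}
For every $i\in I$, the matrix $A^i_0+\sum_jw_jA^i_j+\sum_kz_kB^i_k$ is positive
definite for some $w\in\R^{s_i}$ and $z\in\R^{r_i}$.
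\end{assumption}

The next theorem contains \cite[Theorem 3.2]{YJL}. There, Assumption~\ref{as:1} is
imposed throughout, and $\bar y_0\ne0$ is a hypothesis of the extraction statement.

\begin{theorem}[recovery of optimal solutions]\label{thm:2}
Let Assumption~\ref{as:2} hold.
\begin{itemize}
\item[\rm(i)] We have $\inf\eqref{FP}=\inf\eqref{Q}$, and $y_0>0$ at every feasible
point of \eqref{Q}.
\item[\rm(ii)] If $(\bar y,\bar Z_1,\dots,\bar Z_{m+2})$ is optimal for \eqref{Q},
then $\bar x:=(L_{\bar y}(x_1),\dots,L_{\bar y}(x_n))/\bar y_0$ is optimal for
\eqref{FP}.
\item[\rm(iii)] If Assumption~\ref{as:1} also holds, then
$\inf\eqref{FP}=\max\eqref{D}=\inf\eqref{Q}$.
\end{itemize}
\end{theorem}

\begin{proof}
Apply Proposition~\ref{prop:sdp} to the matrix inequality defining $\Omega_i$, with
variables $(w,z)$ and objective $\sum_jw_jL_y(h^i_j)$. The supremum is finite
because $\Omega_i$ is compact. Thus, for every $y$,
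\begin{equation}\label{eq:inner}
\max_{p\in P_i}L_y(p)=\min_{Z\in\mathcal Z_i(y)}c_i(y,Z),\qquad i\in I.
\end{equation}

Let $a\in K$, and put $\tau:=-1/f_{m+2}(a)>0$ and $y:=\tau v_{2d}(a)$. Then
$L_y(p)=\tau p(a)$ for all $p$, so $M_d(y)\succeq0$. By \eqref{eq:inner}, there are
$Z_i\in\mathcal Z_i(y)$ with $c_i(y,Z_i)=\tau f_i(a)$ for all $i\in I$. This is a
feasible point of \eqref{Q} with value $f_{m+1}(a)/(-f_{m+2}(a))$. Hence
$\inf\eqref{Q}\le\inf\eqref{FP}$.

Conversely, let $(y,Z_1,\dots,Z_{m+2})$ be feasible for \eqref{Q}, and let $a$ be
the point that Lemma~\ref{lem:jensen} assigns to $L_y$. Then $y_0=L_y(1)\ge0$, and
by that lemma and \eqref{eq:inner},
\[
y_0f_i(a)\le\max_{p\in P_i}L_y(p)\le c_i(y,Z_i),\qquad i\in I.
\]
The case $i=m+2$ gives $y_0f_{m+2}(a)\le-1$. Hence $y_0>0$ and
$a=(L_y(x_1),\dots,L_y(x_n))/y_0$. The cases $i\le m$ now give $a\in K$, so
$f_{m+1}(a)\ge0$ and
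\begin{equation}\label{eq:chain}
\inf\eqref{FP}\le\frac{f_{m+1}(a)}{-f_{m+2}(a)}\le y_0f_{m+1}(a)
\le c_{m+1}(y,Z_{m+1}).
\end{equation}
This proves (i). At an optimal solution of \eqref{Q}, the two ends of
\eqref{eq:chain} are equal, which proves (ii). Part (iii) follows from (i) and
Theorem~\ref{thm:1}.
\end{proof}

\begin{remark}
The two maps $a\mapsto y$ and $y\mapsto a$ are those of \cite{YJL}. They combine
the maps of \cite{Lasserre,Chieu} with the Charnes--Cooper scaling~\cite{CC}. The
saving here comes from applying the second map to every feasible point, which is
possible because Lemma~\ref{lem:jensen} allows $L(1)=0$. For a related relaxation
with an added ball constraint, positivity of the zeroth moment appears in the proof
of \cite[Theorem 3.1]{GZ}.
\end{remark}

\subsection{Illustrative examples}
In both examples, $d=1$ and each $f_i$ is a polynomial. We represent it by
$h^i_0=f_i$, $h^i_1=0$ and
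$\Omega_i=\{w\in\R:\operatorname{diag}(1-w,1+w)\succeq0\}$, so that
Assumption~\ref{as:2} holds. The first example explains why we separate from
$\Sigma-\C$, and not from the cone $\Sigma-G$ that \eqref{eq:cert} suggests.

\begin{example}
Take the constraints $f_1=x_1$, $f_2=-x_1$ and $f_3=x_1^2$ on $\R^2$, for which the
Slater condition fails. Then
\[
G=\{ux_1+\lambda x_1^2 : u\in\R,\ \lambda\ge0\},\qquad
\C=\{ux_1-r : u\in\R,\ r\ge0\},
\]
so Assumption~\ref{as:1} holds. For every $\varepsilon>0$,
\[
x_1x_2+\varepsilon^2x_2^2
=\Big(\frac{x_1}{2\varepsilon}+\varepsilon x_2\Big)^2
-\frac{x_1^2}{4\varepsilon^2}\in\Sigma-G .
\]
However, $x_1x_2\notin\Sigma-G$, because $x_1x_2+g$ is unbounded below on the line
$x_1=1$ for every $g\in G$. Thus $\Sigma-G$ is not closed.
\end{example}

The second example shows that Assumption~\ref{as:1} cannot be dropped from
Theorem~\ref{thm:1}, and that Theorem~\ref{thm:2} covers problems outside the scope
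of \cite[Theorem 3.2]{YJL}.

\begin{example}
Let $n=m=1$, $f_1=x^2$, $f_2=x$ and $f_3=-1$. Then $K=\{0\}$ and
$\inf\eqref{FP}=0$. For any $\lambda,\gamma\ge0$, the polynomial
$x-\gamma+\lambda x^2$ is negative at small negative $x$, so \eqref{D} is
infeasible. In \eqref{Q} we may take all $Z_i=0$, which leaves
\[
\inf\left\{y_1 : y_0\ge1,\ y_2\le0,\
\begin{pmatrix}y_0&y_1\\y_1&y_2\end{pmatrix}\succeq0\right\}.
\]
Every feasible point has $y_1=y_2=0$. So \eqref{Q} returns the optimal value $0$
and the optimal solution $\bar x=0$.
\end{example}

\section{Conclusions}\label{sec:4}

We have derived the duality and extraction theorems of \cite{YJL} from separation,
SDP duality and a homogeneous form of Jensen's inequality. Each assumption is used
once. Assumption~\ref{as:1} makes $\Sigma-\C$ closed, which gives an optimal
solution of \eqref{D}. Assumption~\ref{as:2} gives the identity \eqref{eq:inner},
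from which the exactness of \eqref{Q} and the recovery of optimal solutions follow
without any constraint qualification on $K$.

\end{document}
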